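# Optimally robust pseudo-sampling in nonlinear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mismeasured covariate is often replaced by a draw from its posterior under a working model. Many other rules also give the right completed-data law when that model is right. We ask which of them is least biased when it is wrong, and show that the answer is a transport rule, under both Berkson and classical error. For a scalar covariate and a correctly specified log-concave error of any size, conditional quantile matching is uniformly best against monotone misspecification and exactly minimax over bounded-variation neighbourhoods. In any dimension, with the regression function, the outcome noise and the error law all misspecified, we find the leading bias as the error variance tends to zero. Posterior sampling doubles the part caused by the covariate–response model. The transport rule attains a matching lower bound at every regular data-generating law, once over- and understatement of the error variance are weighted equally.

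## 1 Introduction

### 1.1 Background and motivation

Chen, Dellaporta, Berrett and Damoulas (2025) seek *total robustness*: protection against measurement error (ME), a wrong regression model and a wrong ME law at once. They draw pseudo-samples of the latent covariate from a working posterior, and fit the regression to the completed data by minimizing the maximum mean discrepancy (MMD). Their guarantee contains a term that persists as the sample grows, because pseudo-samples inherit the errors of the working model. How much of this bias is unavoidable, and how much comes from the choice to sample the posterior?

*Imputation for ME* has a random and a deterministic tradition. Multiple imputation uses posterior draws (Rubin, 1987; Cole et al., 2006), and Minin et al. (2011) observe that imputation partly corrects a wrong model. Moment reconstruction rescales the observed covariate to match two conditional moments of the latent one (Freedman et al., 2004; see also Thomas et al., 2011). Freedman et al. (2008) compare the two approaches by simulation.

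*Distribution-preserving denoising* studies rules whose output has the law of the signal. Posterior sampling has twice the minimum mean squared error (Blau and Michaeli, 2018), and the best such rule for squared error is built from an optimal transport map (Freirich et al., 2021; García Trillos and Sen, 2024; Jaffe et al., 2025). Half of Tweedie's correction recovers the signal law to second order (Beyler and Bach, 2025; Liang, 2025). In these works the prior or score is correct or consistently estimated. Under a mismatched input law, Nie et al. (2024) show that stochastic diffusion samplers contract towards the model while deterministic ones do not. That contraction helps in image editing. For imputation it is a source of bias.

The transport rules below come from this literature. To our knowledge, the question of which rule minimizes distributional bias under misspecification is new, as are the optimality theorems that answer it.

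### 1.2 Problem setting

We observe $(W,Y)$, and $X\in\mathbb R^d$ is latent. Write $N=X-W$. Under either mechanism, the working law $P$ of $(W,N,Y)$ is

$$a(w+n,y)\,b(dw)\,F_N(dn)\,dy, \tag{1}$$

with the following ingredients.

| Mechanism | $a(x,y)$ | $b$ |
|---|---|---|
| Classical ($N$ independent of $X$) | $p_X(x)f_E\{y-g(x,\theta^*)\}$ | Lebesgue measure |
| Berkson ($N$ independent of $W$) | $f_E\{y-g(x,\theta^*)\}$ | law of $W$ |

Here $\theta^*$ is the limit of a preliminary fit. The true law $P^0$ has the form (1) with $a^0$ and $F_N^0$ in place of $a$ and $F_N$. Its conditional density of $Y$ given $X$ need not be of additive form. We write $\mathbb E$ and $\mathbb E^0$ for the two expectations.

**Definition 1.** A *rule* is a Markov kernel $R(d\tilde x\mid w,y)$. It is *exact* if, for each $y$, it maps the working law of $W$ given $Y=y$ to the working law of $X$ given $Y=y$. We write $P^R$ for the law of $(\tilde X,Y)$ when $R$ is applied to data from $P^0$.

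Exactness says that the completed data have the right law when the model is right. Posterior sampling, $\Pi(\cdot\mid w,y)=P(X\in\cdot\mid w,y)$, is exact. The rule $I$ that sets $\tilde X=W$ is generally not. Our goal is the exact rule that brings $P^R$ closest to $P^0_{XY}$.

Let $\mathrm{KL}_*=\mathrm{KL}(P^0\|P)$. For a kernel bounded by $\kappa$, Chen et al. prove

$$\mathrm{MMD}(P^\Pi,P^0_{XY})\le 2\sqrt\kappa\,\sqrt{1-e^{-\mathrm{KL}_*}}. \tag{2}$$

This bound cannot guide the choice. Every exact rule satisfies $\mathrm{TV}(P^R,P^0_{XY})\le2\,\mathrm{TV}(P^0,P)$, by the triangle inequality through $P_{XY}$. So (2) holds up to a factor of two even for a rule that discards $W$.

### 1.3 Main contributions

We first replace (2) by a bound proportional to the ME scale (Proposition 1). For $d=1$ we solve the optimization over exact rules without asymptotics (Theorem 1). Under total misspecification and in any dimension, we solve it to first order in the ME variance (Theorem 2), and carry the comparison with posterior sampling over to the regression estimator (Corollary 1). Finally, we show that posterior sampling becomes optimal if the independence structure of the error is abandoned (Proposition 2).

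## 2 Methodology

### 2.1 The transport rule

Let $d=1$, and let $F_y$ and $H_y$ be the working distribution functions of $X$ and $W$ given $Y=y$. The transport rule $Q$ is

$$\tilde X=F_y^{-1}\{H_y(W)\}. \tag{3}$$

If $H_y$ has atoms, as in a fixed Berkson design, replace $H_y(W)$ by a uniform draw from $[H_y(W-),H_y(W)]$.

For $d\ge2$ we use the rectified flow of Liu et al. (2023). Set $\tilde X=z_1$, where

$$\dot z_s=m_s(z_s),\qquad z_0=W,\qquad m_s(z)=\mathbb E\{X-W\mid(1-s)W+sX=z,\ Y=y\}. \tag{4}$$

We use (4) at those $y$ for which $m_s$ is locally Lipschitz with linear growth, uniformly in $s$, and put $Q=\Pi$ at any other $y$. Appendix A.1 shows that (4) is exact and agrees with (3) when $d=1$.

### 2.2 Use with the MMD estimator

Given a preliminary estimate $\hat\theta$, apply the corresponding map $Q_{\hat\theta}$ once to each observation and pass the completed data to the MMD posterior bootstrap. Theorem 1 of Chen et al. still applies, since its proof does not use how the pseudo-samples were made.

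Suppose that $\hat\theta\to\theta^*$ in probability, $Q_\theta(w,y)$ is continuous at $\theta^*$, and the kernel is bounded and continuous. Dominated convergence and the law of large numbers then show that the completed empirical law converges in MMD to $P^Q$. We therefore study the limits $P^R$.

## 3 Theoretical assessments

### 3.1 Notation and assumptions

We write $\nu f=\int f\,d\nu$, and $\mathcal W_p$ for the Wasserstein distance. Given $Y=y$, let $\mu^0$ be the true law of $X$ and $\nu^R$ the law of $\tilde X$ under $P^R$. All proofs are in Appendix A.

The exact theory uses one condition.

- **E1.** $d=1$, the law $F_N^0=F_N$ has a log-concave density $f_N$, and $a>0$ wherever $a^0>0$.

The small-error theory lets the working variance $t$ tend to zero, with $a$, $a^0$ and $b$ fixed. There we identify $b$ with its density.

- **S1.** $F_N$ is the law of $\sqrt t\,\xi$ and $F_N^0$ is the law of $\sqrt{\lambda t}\,\xi^0$, where $0<\lambda\le2$. The vectors $\xi$ and $\xi^0$ are centred and sub-Gaussian with identity covariance.
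- **S2.** For each $y$ there are $\Lambda(y)\ge1$ and $c_y>0$ as follows. Each $u\in\{a(\cdot,y),a^0(\cdot,y),b\}$ is positive and $C^2$, with $|\nabla\log u(0)|\le\Lambda(y)$ and $\sup_x\|\nabla^2\log u(x)\|\le\Lambda(y)$. Also $\int e^{c_y|x|^2}(a+a^0)b\,dx<\infty$.
- **S3.** $\sup_{t\le1}\mathbb E^0\{\Lambda(Y)^4+|W|^4\}<\infty$.

**Remark 1.** Under S1 both the shape and the scale of the ME law may be wrong. Nothing requires $a$ to be close to $a^0$. A sigmoid regression with a normal covariate or design and contaminated-normal outcome noise, as simulated by Chen et al., satisfies S2 and S3 with $\Lambda(y)=C(1+y^2)$.

### 3.2 A bound that vanishes with the error: both settings

**Proposition 1.** Suppose that the feature map of the kernel is bounded and $L$-Lipschitz in $x$, and that $\mathbb E\cosh(\gamma|N|)\le e^{\gamma^2\bar\sigma^2/2}$ for all $\gamma$. Then, for $R\in\{\Pi,Q\}$ and every $P^0$,

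$$\mathrm{MMD}(P^R,P^0_{XY})\le4L\bar\sigma\sqrt{\mathrm{KL}_*}.$$

For $F_N=\mathcal N(0,\sigma^2I_d)$ one may take $\bar\sigma^2=d\sigma^2$. This bound can replace the term (2) in the joint-law guarantees of Chen et al. It shows that misspecification matters only in proportion to the ME. The next two results separate the rules.

### 3.3 Exact optimality: scalar covariate

Assume E1 and fix $y$. The true conditional law of $(X,W)$ has density $r(x)\propto a^0(x,y)/a(x,y)$ with respect to the working one. Define the error at threshold $x$ by

$$D_R(x)=\nu^R(-\infty,x]-\mu^0(-\infty,x].$$

For a measure $\omega$ on $\mathbb R$ of mass at most one, let $\mathcal N(\omega)$ be the set of all such densities $r$ whose Stieltjes measure satisfies $|dr|\le\omega$.

**Theorem 1 (Uniformly most robust rule).** Assume E1, and let $R$ be any exact rule.

(a) If $r$ is nondecreasing, then
$$0\le D_Q(x)\le D_R(x)\qquad\text{for every }x.$$
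If $r$ is nonincreasing, both inequalities are reversed. In either case $Q$ minimizes the Kolmogorov distance and every $\mathcal W_p$ distance to $\mu^0$.

(b) Suppose also that $f_N$ is positive and strictly log-concave, and that $r$ is monotone and not almost surely constant. Then $D_R=D_Q$ only if $R=Q$ almost surely.

(c) For every loss that is pointwise nondecreasing in $|D_R|$, the rule $Q$ is minimax among exact rules over $\mathcal N(\omega)$, and over any union of such sets.

Part (a) covers a mislocated log-concave covariate law, with an arbitrary regression function. It also covers a wrong baseline $g^0=g+c$ when $g$ is monotone and $f_E$ is log-concave. Part (c) covers non-monotone departures, such as all $r$ of total variation at most $\delta\le1$. One rule is optimal for all these losses and neighbourhoods, at every ME scale.

**Remark 2.** Take the product kernel with $k_Y\ge0$ and $k_X(x,x')=K(\min\{x,x'\})$, where $K$ is a continuous, strictly increasing distribution function. Then

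$$\mathrm{MMD}^2(P^R,P^0_{XY})=\iiint D_R(x\mid y)D_R(x\mid y')\,k_Y(y,y')\,dK(x)\,P_Y^0(dy)P_Y^0(dy').$$

Hence $Q$ minimizes this MMD whenever $r$ is monotone in the same direction for all $y$.

### 3.4 Optimality under total misspecification

Fix $y$, and let $\pi$ be the probability density proportional to $a^0(\cdot,y)b$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of vector fields in $L^2(\pi)$. Put

$$A=\tfrac12\nabla_x\log(a/a^0),\qquad B=\tfrac12\nabla_x\log(a^0/b).$$

The field $A$ collects the errors in the regression function, the outcome noise and the covariate law. The field $B$ describes the distortion caused by the ME itself. Define

$$e_Q=A+(1-\lambda)B,\qquad e_\Pi=2A+(1-\lambda)B,\qquad e_I=-\lambda B.$$

A family of rules $R=(R_t)$ is *local* if $\int f(x)R_t(dx\mid w,y)\to f(w)$ in $\pi$-probability for every continuous, compactly supported $f$. This only asks that the correction vanish with the error, as it does for $Q$ and $\Pi$. Let

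$$\mathcal E_t(R,\lambda)=t^{-1}\mathcal W_2(\nu^R,\mu^0).$$

**Theorem 2 (Sharp first-order bias).** Assume S1 and S2.

(a) For $R\in\{Q,\Pi,I\}$, we have $\mathcal E_t(R,\lambda)\to\|e_R\|$ as $t\to0$.

(b) Every family of exact rules satisfies
$$\liminf_{t\to0}\mathcal E_t(R,1)\ge\|A\|.$$

(c) For $0\le\eta<1$, every local family of exact rules satisfies
$$\liminf_{t\to0}\ \tfrac12\{\mathcal E_t(R,1-\eta)^2+\mathcal E_t(R,1+\eta)^2\}\ \ge\ \|A\|^2+\eta^2\|B\|^2.$$

By (a), the transport rule attains both lower bounds. The corresponding values for posterior sampling are $2\|A\|$ and $4\|A\|^2+\eta^2\|B\|^2$. Thus, when the ME variance is right, exactly half of the leading bias of posterior sampling is avoidable.

The lower bounds hold at each $a^0$ separately, even for a rule designed with knowledge of $a^0$. The average in (c) is needed because, at a single $\lambda\ne1$, the two sources of bias may happen to cancel.

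**Remark 3.** Chen et al. leave the decision whether to pseudo-sample to the user. Part (a) settles it to first order. When $\lambda=1$, posterior sampling improves on using $W$ if and only if $2\|A\|<\|B\|$. The transport rule does so if and only if $\|A\|<\|B\|$.

### 3.5 Bias of the regression estimator

For a law $\nu$ of $(X,Y)$, let $\theta(\nu)$ minimize $M(\theta;\nu)=\|\nu\Phi_\theta\|_{\mathcal H}^2$ over $\Theta$. Here $\mathcal H$ is the Hilbert space of the product kernel and

$$\Phi_\theta(x,y)=k_X(x,\cdot)\otimes\Big[k_Y(y,\cdot)-\int k_Y\{g(x,\theta)+e,\cdot\}f_E(e)\,de\Big].$$

The target of Chen et al. is $\theta_0=\theta(P^0_{XY})$. When the prior weight vanishes, the limit of their estimator is $\theta(P^\Pi)$. Let $\bar P$ be the error-free law, with density $a^0(x,y)b(x)$.

- **S4.** $\Theta$ is compact. The map $\Phi_\theta$ and its derivatives $\partial_\theta$, $\partial_\theta^2$, $\nabla_x$ and $\nabla_x\partial_\theta$ are bounded and jointly continuous. The function $M(\cdot;\bar P)$ has a unique minimizer $\bar\theta$, which is interior and has positive-definite Hessian $J$.

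**Corollary 1.** Assume S1–S3 and let $R\in\{Q,\Pi,I\}$. For every bounded Hilbert-valued $\Phi(x,y)$ with bounded continuous $x$-gradient,

$$t^{-1}(P^R-P^0_{XY})\Phi\longrightarrow\bar P(e_R\cdot\nabla_x\Phi). \tag{5}$$

If S4 also holds, there is a linear map $\mathcal L$, not depending on $R$, such that $\theta(P^R)-\theta_0=t\,\mathcal L(e_R)+o(t)$.

In particular, when $\lambda=1$,

$$\theta(P^\Pi)-\theta_0=2\{\theta(P^Q)-\theta_0\}+o(t).$$

Taking $\Phi$ to be the feature map gives the same factor for the Gaussian-kernel MMD.

### 3.6 When posterior sampling is optimal

The results above use the structure (1) of the true law. Without it, the ranking reverses. Write $Rf(w,y)=\int f(x,y)R(dx\mid w,y)$.

**Proposition 2.** For every exact $R$ and bounded $f(x,y)$,

$$\sup_{P^0}\frac{|(P^R-P^0_{XY})f|^2}{\chi^2(P^0\|P)}=\|\Pi f-f\|^2_{L^2(P)}+\|Rf-\Pi f\|^2_{L^2(P)},$$

where the supremum is over all laws of $(X,W,Y)$ with $0<\chi^2(P^0\|P)<\infty$.

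Posterior sampling is therefore the least sensitive rule when the ME may depend on $(X,Y)$ in an arbitrary way.

## 4 A closed-form example

Take classical error with $F_N=F_N^0=\mathcal N(0,t)$. Given $Y=y$, let $X$ have working law $\mathcal N(m,v)$ and true law $\mathcal N(m+h,v)$. Put $\rho=\{v/(v+t)\}^{1/2}$. Then (3) is $\tilde X=m+\rho(W-m)$, which is moment reconstruction, and

$$\nu^Q=\mathcal N(m+\rho h,v),\qquad\nu^\Pi=\mathcal N(m+\rho^2h,v).$$

| $t/v$ | Bias of $Q$, as a fraction of $h$ | Bias of $\Pi$, as a fraction of $h$ |
|---|---|---|
| 0.1 | 0.047 | 0.091 |
| 1 | 0.293 | 0.500 |
| 3 | 0.500 | 0.750 |

The ratio of the biases is $1+\rho$. By Theorem 1, no exact rule improves on the middle column.

## 5 Discussion

The proof of Theorem 2 explains the factor of two. To first order, transport moves the data along $\frac t2\nabla\log(a/b)$. Posterior sampling acts on their law like a move along $\frac t2\nabla\log\{a^2/(a^0b)\}$, so it uses the working model twice.

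The results have limits. Theorem 1 needs a correct ME law. Theorem 2 is a small-error statement for a fixed $a$, and its lower bounds are in Wasserstein distance. For the Gaussian-kernel MMD we prove the factor of two, but not optimality among all rules. Methods that learn $a^0$ nonparametrically, such as deconvolution, are not tied to a fixed working law and escape the lower bounds. Finally, we have studied large-sample bias only and report no simulations. Interval estimates based on (3) would need to account for the preliminary fit.

## Supplementary Material

## A Proofs

We use two standard results.

- *Donsker–Varadhan inequality:* $\nu f\le\mathrm{KL}(\nu\|\mu)+\log\mu(e^f)$.
- *Superposition principle* (Ambrosio and Crippa, 2014): let a weakly continuous family of probability measures solve $\partial_s\rho_s+\nabla\cdot(m_s\rho_s)=0$ on $[0,1]$, with $m$ Borel and $|m_s(z)|\le C(1+|z|)$. Then there is a random absolutely continuous curve with $z_s\sim\rho_s$ for every $s$ and $\dot z_s=m_s(z_s)$ for almost every $s$.

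### A.1 Exactness of the transport rule and proof of Proposition 1

Rule (3) is exact because its argument is uniform under $P$, given $y$.

For (4), condition on $y$ and let $\rho_s$ be the law of $Z_s=(1-s)W+sX$. For smooth, compactly supported $f$,

$$\tfrac{d}{ds}\mathbb Ef(Z_s)=\mathbb E\{\nabla f(Z_s)\cdot m_s(Z_s)\}.$$

This is the continuity equation. Superposition and uniqueness of solutions of (4) give $z_s\sim\rho_s$, so the rule is exact. When $d=1$ the flow preserves order, so it equals (3) almost surely.

Next, for nonnegative convex $\psi$ and $R\in\{\Pi,Q\}$,

$$\mathbb E\psi(\tilde X-W)\le\mathbb E\psi(N). \tag{6}$$

For $\Pi$ this is an equality. For (3) it holds because the monotone coupling minimizes convex costs. For (4), as in Liu et al. (2023), two applications of Jensen's inequality give $\mathbb E\psi(z_1-z_0)\le\int_0^1\mathbb E\psi\{m_s(z_s)\}\,ds\le\mathbb E\psi(N)$.

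Take $f$ in the unit ball of $\mathcal H$ and set $V=f(\tilde X,Y)-f(X,Y)$. Exactness gives $\mathbb EV=0$, and $|V|\le L(|\tilde X-W|+|N|)$. We have $e^u-u\le2\cosh u-1\le\cosh(\sqrt2u)$. Convexity and (6) therefore give

$$\mathbb Ee^{\gamma V}\le\mathbb E\cosh(2\sqrt2\,\gamma L|N|)\le e^{4\gamma^2L^2\bar\sigma^2}.$$

Appending the same kernel $R$ to $P^0$ and $P$ leaves their divergence equal to $\mathrm{KL}_*$. By Donsker–Varadhan, $\mathbb E^0V\le\mathrm{KL}_*/\gamma+4\gamma L^2\bar\sigma^2$ for every $\gamma>0$. Optimize over $\gamma$ and take the supremum over $f$. ∎

### A.2 Proof of Theorem 1

The proof combines a covariance identity of Hoeffding's type with the Neyman–Pearson argument of Karlin and Rubin (1956). All probabilities are conditional on $Y=y$. Write $F=F_y$, which is continuous, and define

$$G_R(z,x)=F(\min\{z,x\})-P(X\le z,\ \tilde X\le x).$$

Exactness gives $G_R\ge0$.

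*Step 1: representing the error.* Let $r$ be monotone or of bounded variation, and take its left-continuous version. By exactness,

$$D_R(x)=\mathbb E\big[\{r(X)-r(x)\}\{1(\tilde X\le x)-1(X\le x)\}\big].$$

Substitute $r(X)-r(x)=\int\{1(z<X)-1(z<x)\}\,dr(z)$. The product

$$\{1(z<X)-1(z<x)\}\{1(\tilde X\le x)-1(X\le x)\}$$

is nonnegative, since both factors are nonnegative when $X>x$ and nonpositive otherwise. Its expectation is $G_R(z,x)$. Tonelli's or Fubini's theorem gives

$$D_R(x)=\int G_R(z,x)\,dr(z). \tag{7}$$

*Step 2: $G_Q\le G_R$ everywhere.* If $F(x)\in\{0,1\}$, both sides vanish. Otherwise put

$$p_z(w)=P(X\le z\mid W=w),\qquad\phi_R(w)=R((-\infty,x]\mid w,y).$$

The density of $X$ given $W=w$ is proportional to $a(\cdot,y)f_N(\cdot-w)$. Log-concavity gives this family a monotone likelihood ratio in $w$, so $p_z$ is nonincreasing.

Let $w_x=H_y^{-1}\{F(x)\}$. Almost surely, $\phi_Q=1$ below $w_x$ and $\phi_Q=0$ above it. Choose a constant $p_*$ between the values of $p_z$ on the two sides of $w_x$, equal to $p_z(w_x)$ if that is defined. Since $\mathbb E\phi_R=\mathbb E\phi_Q=F(x)$,

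$$G_R(z,x)-G_Q(z,x)=\mathbb E\big[\{p_z(W)-p_*\}\{\phi_Q(W)-\phi_R(W)\}\big]\ge0, \tag{8}$$

because the integrand is nonnegative.

*Step 3: conclusions.* Equations (7) and (8) give the inequalities in (a). The three distribution functions are ordered, hence so are their quantile functions. This gives the claim for $\mathcal W_p$.

For (b), $p_z$ is strictly decreasing whenever $0<F(z)<1$, and $|dr|$ charges the set of such $z$. So $D_R(x)=D_Q(x)$ forces equality in (8) for one such $z$, and hence $\phi_R=\phi_Q$ almost surely. Apply this to every rational $x$.

For (c), equation (7) gives $|D_R(x)|\le\int G_R(z,x)\,\omega(dz)$ on $\mathcal N(\omega)$. Put $\Omega(x)=\omega(-\infty,x)$. The function $r^*=1+\Omega-\mathbb E\Omega(X)$ is a nondecreasing member of $\mathcal N(\omega)$, and it attains this bound for every $x$ and every exact $R$. It is thus least favourable for all rules at once, and (a) shows that $Q$ is best against it. Taking suprema over $\omega$ handles unions. ∎

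### A.3 Proof of Theorem 2

Fix $y$ and write $\Lambda=\Lambda(y)$. The constants $C$ and $c$ depend only on $d$ and the laws of $\xi$ and $\xi^0$. Constants in $O(\cdot)$ may also depend on $y$. By S1 and Cauchy–Schwarz,

$$\log\mathbb E\exp(\zeta\cdot\xi+\gamma|\xi|^2)\le C(|\zeta|^2+\gamma)\qquad(\zeta\in\mathbb R^d,\ 0\le\gamma\le c), \tag{9}$$

and likewise for $\xi^0$.

We begin with a lemma that replaces a random displacement of size $\sqrt t$ by a displacement of size $t$ with the same end laws.

**Lemma 1.** Let $u,v$ satisfy the derivative bounds of S2 with $3\Lambda$ in place of $\Lambda$, and let $\Lambda^2t\le c$. Let $(U,V)=(w,w+\sqrt t\,\xi)$ under the probability measure proportional to

$$u(w+\sqrt t\,\xi)\,v(w)\,e^{\epsilon_t(w)}\,dw\,\mathrm{Law}(d\xi),\qquad|\epsilon_t(w)|\le C\Lambda^2t(1+|w|^2).$$

Let $m_s(z)$ be the conditional mean of $V-U$ given $(1-s)U+sV=z$. Then every solution of $\dot z_s=m_s(z_s)$ satisfies

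$$|z_1-z_0|\le C\Lambda t(1+|z_0|),\qquad z_1-z_0=\tfrac t2\nabla\log(u/v)(z_0)+O(t^{3/2}),$$

the second uniformly for bounded $z_0$. Moreover, some random solution has $z_0\sim U$ and $z_1\sim V$.

*Proof.* Change variables to $z=w+s\sqrt t\,\xi$. With expectations taken under the original law of $\xi$,

$$m_s(z)=\sqrt t\,\frac{\mathbb E(\xi e^\Psi)}{\mathbb Ee^\Psi},\qquad\Psi=\log\frac{u(z+(1-s)\sqrt t\,\xi)\,v(z-s\sqrt t\,\xi)}{u(z)v(z)}+\epsilon_t(z-s\sqrt t\,\xi). \tag{10}$$

Let $h_s=(1-s)\nabla\log u-s\nabla\log v$. Then $|h_s(z)|\le3\Lambda(1+|z|)$, and Taylor's theorem gives

$$|\Psi-\sqrt t\,h_s(z)\cdot\xi|\le C\Lambda^2t(1+|z|^2+|\xi|^2).$$

Put $\delta=\Lambda\sqrt t(1+|z|)$. For a unit vector $\zeta$, two applications of Jensen's inequality and (9) give

$$\delta\,\frac{\mathbb E(\zeta\cdot\xi\,e^\Psi)}{\mathbb Ee^\Psi}\le\log\mathbb Ee^{\Psi+\delta\zeta\cdot\xi}-\mathbb E\Psi\le C\delta^2.$$

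Hence $|m_s(z)|\le C\Lambda t(1+|z|)$. Gronwall's inequality gives the first bound, for every $z_s$ in place of $z_1$.

For bounded $z$, the inequality $|e^\Psi-1-\Psi|\le\Psi^2e^{|\Psi|}$ gives $\mathbb E(\xi e^\Psi)=\sqrt t\,h_s(z)+O(t)$ and $\mathbb Ee^\Psi=1+O(t)$. Thus $m_s=th_s+O(t^{3/2})$. The second bound follows because $h_s$ is Lipschitz and $\int_0^1h_s\,ds=\frac12\nabla\log(u/v)$.

The laws of $(1-s)U+sV$ solve the continuity equation as in A.1, so superposition gives the last claim. ∎

*Step 1: the observed laws.* Define $Su(w)=\mathbb Eu(w+\sqrt t\,\xi)$ and $S^0u(w)=\mathbb Eu(w+\sqrt{\lambda t}\,\xi^0)$. For $u\in\{a,a^0\}$ and $\Lambda^2t\le c$, Taylor's theorem, Jensen's inequality and (9) give

$$|\log(Su/u)|+|\log(S^0u/u)|\le C\Lambda^2t(1+|w|^2). \tag{11}$$

A second-order expansion and dominated convergence give, pointwise,

$$t^{-1}\log(Su/u)\to\frac{\Delta u}{2u},\qquad t^{-1}\log(S^0u/u)\to\lambda\frac{\Delta u}{2u}. \tag{12}$$

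The working and true densities of $W$ given $y$ are $q\propto b\,Sa$ and $q^0\propto b\,S^0a^0$. By (11) and S2,

$$|q^0-\pi|\le O(t)\,e^{c_y|w|^2/2}\pi, \tag{13}$$

and $e^{c_y|w|^2/2}\pi$ has finite moments of all orders.

*Step 2: proof of (a).* Apply Lemma 1 to three pairs.

| Pair | $u$ | $v$ | Leading displacement |
|---|---|---|---|
| $(W,X)$ under $P$ | $a$ | $b$ | $t(A+B)$ |
| $(W,X)$ under $P^0$ | $a^0$ | $b$ | $\lambda tB$ |
| $(W,\tilde X)$ under $P^0$, with rule $\Pi$ | $a$ | $ba^0/a$ | $t(2A+B)$ |

In the first two rows $\epsilon_t=0$, and the second row uses $(\lambda t,\xi^0)$ in place of $(t,\xi)$. In the third row the joint weight is $q^0(w)\,a(w+\sqrt t\,\xi)/Sa(w)$. So $\epsilon_t=\log(S^0a^0/a^0)-\log(Sa/a)$, which is admissible by (11).

In the first row, differentiation under the expectation in (10) shows that $m_s$ is locally Lipschitz, uniformly in $s$. Its flow is therefore $Q$. The estimates of the lemma hold for every starting point, so they apply when $W\sim q^0$.

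For each $R\in\{Q,\Pi,I\}$, glue the relevant couplings along $W\sim q^0$. We obtain $\tilde X'\sim\nu^R$ and $X'\sim\mu^0$ with

$$|\tilde X'-W|+|X'-W|\le C\Lambda t(1+|W|),\qquad t^{-1}(\tilde X'-X')-e_R(W)\to0\ \text{ in }L^2. \tag{14}$$

The $L^2$ convergence uses (13). It follows that $\limsup\mathcal E_t(R,\lambda)\le\|e_R\|$. By the mean value theorem, (14) also gives

$$t^{-1}(\nu^R-\mu^0)f\to\langle e_R,\nabla f\rangle \tag{15}$$

for every $C^1$ function $f$ whose gradient has at most linear growth.

Now let $R$ be any family with $\mathcal E_t(R,\lambda)$ bounded, and let $f$ have bounded Hessian. Expand $f$ along an optimal coupling of $\nu^R$ and $\mu^0$, and use $\mu^0|\nabla f|^2\to\|\nabla f\|^2$. This gives

$$T_\lambda(f):=t^{-1}(\nu^R-\mu^0)f\le\mathcal E_t(R,\lambda)\,\|\nabla f\|+o(1). \tag{16}$$

Each $e_R$ is the gradient of a function with bounded Hessian. Using that function in (15) and (16) gives $\liminf\mathcal E_t(R,\lambda)\ge\|e_R\|$, which proves (a).

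*Step 3: proof of (b).* Let $R$ be exact. Here and in Step 4 we may pass to a sequence $t\to0$ along which the relevant errors $\mathcal E_t$ are bounded.

Let $\mu$ be the working law of $X$ given $y$, and put $\ell=\log(a^0/a)$. The rule maps $q$ to $\mu$ and $q^0$ to $\nu^R$. Donsker–Varadhan and the data-processing inequality give

$$\nu^R\ell\le\mathrm{KL}(q^0\|q)+\log\mu(e^\ell).$$

Since $\mu(e^\ell)=\int b\,Sa^0\big/\int b\,Sa$, this rearranges to

$$\nu^R\ell-q^0\ell\le q^0\Big(\log\frac{S^0a^0}{a^0}-\log\frac{Sa}{a}\Big)+\log\frac{\int b\,Sa^0}{\int b\,S^0a^0}.$$

By (11)–(13) and dominated convergence, the right side divided by $t$ tends to

$$\tfrac12\pi\Big(\lambda\frac{\Delta a^0}{a^0}-\frac{\Delta a}{a}+(1-\lambda)\frac{\Delta a^0}{a^0}\Big)=\tfrac12\pi\big\{\Delta\ell+\nabla\ell\cdot\nabla\log(a^0a)\big\}=\langle\nabla\ell,A+B\rangle.$$

The last equality uses the integration by parts $\pi(\Delta\ell)=-\langle\nabla\ell,\nabla\log(a^0b)\rangle$.

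By (15) for the rule $I$, we have $t^{-1}(q^0-\mu^0)\ell\to-\lambda\langle B,\nabla\ell\rangle$. Put $\varphi=-\ell/2$, so that $\nabla\varphi=A$. Combining the two limits gives

$$T_\lambda(\varphi)\ge\langle A,\ A+(1-\lambda)B\rangle-o(1). \tag{17}$$

For $\lambda=1$, inequalities (16) and (17) prove (b).

*Step 4: proof of (c).* Let $f$ be $C^2$ with compact support. Then

$$T_\lambda(f)=t^{-1}\pi(Rf-f)+t^{-1}(q^0-\pi)(Rf-f)+t^{-1}(q^0-\mu^0)f.$$

The first term does not depend on $\lambda$. The second tends to zero by locality and (13). The third tends to $-\lambda\langle B,\nabla f\rangle$. Hence $T_{1-\eta}(f)-T_{1+\eta}(f)\to2\eta\langle B,\nabla f\rangle$, and with (17),

$$T_{1-\eta}(\varphi+\eta f)+T_{1+\eta}(\varphi-\eta f)\ge2\|A\|^2+2\eta^2\langle B,\nabla f\rangle-o(1).$$

By (16), Cauchy–Schwarz and the parallelogram law, the left side is at most

$$\{\mathcal E_t(R,1-\eta)^2+\mathcal E_t(R,1+\eta)^2\}^{1/2}\,\{2\|A\|^2+2\eta^2\|\nabla f\|^2\}^{1/2}+o(1).$$

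Let $t\to0$. Then let $f$ run through smooth cut-offs of $\frac12\log(a^0/b)$. This function grows at most quadratically, so $\nabla f\to B$ in $L^2(\pi)$, and (c) follows. ∎

### A.4 Proof of Corollary 1

Put $\tau_t(y)=t^{-1}(\nu^R-\mu^0)\Phi(\cdot,y)$. By (14), $\tau_t(y)\to\pi(e_R\cdot\nabla_x\Phi)$ for each $y$.

If $t\Lambda(y)^2\le c$, then (14) bounds $\|\tau_t(y)\|$ by a constant times $\Lambda(y)\,\mathbb E^0(1+|W|\mid Y=y)$. Otherwise $\|\tau_t(y)\|\le2\|\Phi\|_\infty\Lambda(y)^2/c$. By S3, $\tau_t(Y)$ is therefore bounded in $L^2$.

Also $P^0_{XY}\to\bar P$ in total variation. The two laws coincide under classical error, and under Berkson error $b*F_N^0\to b$ in $L^1$. Uniform integrability now gives (5). Under S4, the same argument applies to $\Phi_\theta$ and $\partial_\theta\Phi_\theta$ along any convergent sequence of values of $\theta$.

Both $P^R$ and $P^0_{XY}$ converge weakly to $\bar P$. By S4, their criteria $M$ converge uniformly in $\theta$, together with two derivatives. So both minimizers tend to $\bar\theta$. Subtracting the first-order conditions gives

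$$\{J+o(1)\}\{\theta(P^R)-\theta_0\}=-\{\partial_\theta M(\theta_0;P^R)-\partial_\theta M(\theta_0;P^0_{XY})\}.$$

Since $\partial_\theta M(\theta;\nu)=2\langle\nu\Phi_\theta,\nu\,\partial_\theta\Phi_\theta\rangle_{\mathcal H}$, equation (5) gives the result with

$$\mathcal L(e)=-2J^{-1}\big\{\langle\bar P(e\cdot\nabla_x\Phi_{\bar\theta}),\bar P\,\partial_\theta\Phi_{\bar\theta}\rangle_{\mathcal H}+\langle\bar P\Phi_{\bar\theta},\bar P(e\cdot\nabla_x\partial_\theta\Phi_{\bar\theta})\rangle_{\mathcal H}\big\}.\qquad∎$$

### A.5 Proof of Proposition 2

Let $h=Rf(W,Y)-f(X,Y)$. Then $(P^R-P^0_{XY})f=\mathbb E^0h$, and exactness gives $\mathbb Eh=0$. By Cauchy–Schwarz, $(\mathbb E^0h)^2\le\chi^2(P^0\|P)\,\mathbb Eh^2$. Equality holds for $dP^0/dP=1+\delta h$ with small $\delta>0$, so the supremum is $\mathbb Eh^2$. Finally, $\Pi f=\mathbb E(f\mid W,Y)$, so $\Pi f-f$ is orthogonal to $Rf-\Pi f$ in $L^2(P)$. ∎
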